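# Exact Regret Exponents for Polynomial Potentials under Importance-Weighted Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Mansour, and Stoltz asked whether their second-order regret bounds extend to polynomial potentials, and whether such potentials could then reach the optimal rate in bandit problems. We show that the bounds fail for the classical polynomial forecasters, which include regret matching. We then determine the bandit pseudo-regret of these forecasters for a fixed number of actions, importance-weighted estimates, and uniform exploration at the best constant rate $\gamma\ge 1/n$, where $n$ is the horizon. For a fixed degree $d\ge2$, it is of order $n^{2d/(4d-1)}$ on i.i.d. payoffs and $n^{d/(2d-1)}$ against adaptive opponents. For regret matching these rates are $n^{4/7}$ and $n^{2/3}$. Clipping the regrets at zero raises the first rate to the second. If the degree of the unclipped forecaster is also tuned, its rate against adaptive opponents is $\sqrt{n\ln n}$.

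## 1. Introduction

Two families of forecasters are classical in prediction with expert advice. One weights each action by an exponential of its past regret. The other weights it by a power of the positive part of that regret (Hart and Mas-Colell, 2001a; Cesa-Bianchi and Lugosi, 2003). The simplest member of the second family is regret matching (Hart and Mas-Colell, 2000). With full information, both families have worst-case regret of order $\sqrt n$ after $n$ rounds.

Cesa-Bianchi, Mansour, and Stoltz (2006), henceforth CMS, proved sharper bounds for multiplicative updates, in which $n$ is replaced by a sum of squared payoffs or of variances. They also observed that a variance bound explains the $\sqrt n$ rate of exponential weights in bandit problems. An action of probability $p$ has a payoff estimate with variance of order $1/p$, and the bound counts this variance with weight $p$. Their second open problem asks for second-order bounds with other updates, naming the polynomial potentials, with a view to optimal rates under incomplete information.

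In this paper we determine how far this program can be carried for polynomial potentials in the bandit case. A short example shows that the second-order bounds fail by a power of $n$. This alone does not exclude a $\sqrt n$ bandit rate proved by other means. Our main results exclude it for the standard scheme of importance weighting and constant uniform exploration, and they give matching upper and lower bounds in $n$.

The obstruction appears even when the payoffs are independent coin tosses. On i.i.d. payoffs, bandit regret matching has worst-case regret of order $n^{4/7}$ at its best exploration rate in $[1/n,1]$. This is worse than $\sqrt n$, but better than the $n^{2/3}$ given by the usual analysis.

## 2. An overview of the results

There are $N\ge2$ actions and $n\ge2$ rounds. Action $i$ has payoff $x_{i,t}$ in round $t$. We write $s_+=\max\{s,0\}$. The degree $d\ge2$ is a real number, and
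$$\theta=\frac{d-1}{2d-1}\in[1/3,\,1/2).$$

### 2.1. Polynomial forecasters

The forecaster $\mathtt{poly}(d)$ keeps a vector of scores $S_t$, with $S_0=0$. In round $t$ it uses the weights
$$p_{i,t}=\frac{(S_{i,t-1})_+^{d-1}}{\sum_j (S_{j,t-1})_+^{d-1}},$$
or uniform weights if no score is positive. Given an input vector $y_t$, it sets
$$r_{i,t}=y_{i,t}-\langle p_t,y_t\rangle,\qquad S_{i,t}=S_{i,t-1}+r_{i,t}.$$
The clipped forecaster $\mathtt{poly}^+(d)$ sets $S_{i,t}=(S_{i,t-1}+r_{i,t})_+$ instead. For $d=2$ these are regret matching and regret matching$^+$ (Tammelin, 2014).

### 2.2. Full information: second-order bounds

With full information the input is $y_t=x_t$. The bounds of CMS have main terms of order $\sqrt{B\ln N}$, where $B$ is one of
$$V_n=\sum_{t\le n}\sum_i p_{i,t}r_{i,t}^2,\qquad \max_{s\le n}\sum_{t\le s}x_{k_s^*,t}^2,\qquad \max_{s\le n}\sum_{t\le s}r_{k_s^*,t}^2, \tag{1}$$
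and $k_s^*$ is the best action after $s$ rounds. In Section 3 we make all three quantities at most $1/2$ while $\mathtt{poly}(d)$ has regret of order $n^{1/(d+1)}$.

Positive results are known for other forecasters. Gaillard, Stoltz, and van Erven (2014) obtain a bound in terms of $\sum_t r_{k,t}^2$ by giving each action of a quadratic potential its own learning rate. Freund et al. (2026) bound the regret of a variant of NormalHedge by a second moment weighted by the curvature of the potential rather than by $p_t$. The mismatch between these two weightings, which they emphasize, is also the source of our lower bounds.

### 2.3. Bandit problems: the model and earlier bounds

In the bandit problem the payoffs lie in $[0,1]$. The forecaster draws an action $I_t$ with probabilities
$$q_{i,t}=(1-\gamma)p_{i,t}+\gamma/N$$
and sees only $x_{I_t,t}$. The *exploration rate* $\gamma$ is constant in time but may depend on $n$, $N$ and $d$. The input of the polynomial forecaster is
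$$y_{i,t}=b_{i,t}+\frac{x_{i,t}-b_{i,t}}{q_{i,t}}\quad\text{if } i=I_t,\qquad y_{i,t}=b_{i,t}\quad\text{otherwise}.$$
The *baseline* $b_t\in[0,1]^N$ is any function of the past observations. The usual estimates for gains and for losses correspond to $b_{i,t}=0$ and $b_{i,t}=1$. Learned baselines are covered as well. When $\gamma>0$, the estimate $y_t$ is conditionally unbiased.

An *adaptive opponent* chooses the law of $x_t$ as a function of the past. Given the past, $x_t$ and $I_t$ are independent. The payoffs are *i.i.d.* if this law is always the same. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and we study the pseudo-regret
$$R_n=\max_k\ \mathbb E\sum_{t=1}^n (x_{k,t}-x_{I_t,t}).$$

Bandit versions of regret matching and of other potential-based forecasters are known to be consistent (Hart and Mas-Colell, 2001b; Cesa-Bianchi and Lugosi, 2006, Chapter 6). The update above is also used in sampling-based game solvers (Lanctot et al., 2009; Schmid et al., 2019), although those do not pay for exploration. For fixed $d$ and $N$, the standard potential argument gives a bound of order $\gamma n+\sqrt{n/\gamma}$, which is $n^{2/3}$ at best. We know of no better upper bound for these forecasters, and of no lower bound beyond $\sqrt n$.

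The rate $\sqrt n$ is attained by exponential weights (Auer et al., 2002) and by the implicitly normalized forecaster of Audibert and Bubeck (2010). The latter shows that multiplicative updates are not necessary. It uses negative powers and never assigns weight zero, so it lies outside the family studied here. The closest lower bound is due to Mortazavi, Lin, and Mehta (2024), who prove that the linear multiplicative update WSU-UX has worst-case regret at least of order $n^{2/3}$.

### 2.4. Bandit problems: exact rates

Fix $N$ and $d$. Theorems 1–4 show that the worst-case pseudo-regret, minimized over $\gamma\in[1/n,1]$ and over all baselines, has the following order.

| Forecaster | i.i.d. payoffs | Adaptive opponents |
|---|---|---|
| $\mathtt{poly}(d)$ | $n^{2d/(4d-1)}$ | $n^{d/(2d-1)}$ |
| $\mathtt{poly}^+(d)$ | $n^{d/(2d-1)}$ | $n^{d/(2d-1)}$ |

Both the upper and the lower bounds hold for every baseline. For $\mathtt{poly}(d)$ against adaptive opponents, the lower bound holds for all $\gamma\in[0,1]$, and the two bounds also match in their dependence on $d$. This gives the rate $\sqrt{n\ln n}$ for the best degree (Corollary 1).

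## 3. A counterexample to second-order bounds

An action of weight zero can gain score without adding to $V_n$. Once it has positive weight, it can lose that score slowly, which again adds little to $V_n$. We repeat these two moves.

**Proposition 1.** *Let $N=2$ and $n\ge4^{d+1}$. There is a sequence of payoffs in $[-1,1]$ on which $\mathtt{poly}(d)$, run with full information, has regret at least $\lfloor n^{1/(d+1)}/4\rfloor$, while each quantity in (1) is at most $1/2$.*

*Proof.* Let $k=\lfloor n^{1/(d+1)}/4\rfloor$. Action 1 always pays $0$. If action 2 pays $\xi$, then $r_1=-p_2\xi$ and $r_2=p_1\xi$, and the round adds $p_1p_2\xi^2$ to $V_n$.

Take $\xi=-1$ in the first round. The scores become $(1/2,-1/2)$ and the variance is $1/4$. Denote the current scores by $(u,s)$ and repeat the following cycle.

- Play $\xi=1/4-s$ once. Since $p_2=0$, this moves $s$ to $1/4$, leaves $u$ unchanged, and adds no variance.
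- Play $\xi=-1/(4kp_1)$ for $k$ rounds. Each round lowers $s$ by $1/(4k)$, raises $u$ by $a=(s/u)^{d-1}/(4k)$, and adds variance $a/(4k)$.

We always have $s<u$. Hence $p_1\ge1/2$, the payoffs lie in $[-1,1]$, and action 1 is always the best action.

A round of the second kind raises $u^d$ by at least $d\,s^{d-1}/(4k)$. Comparing the sum with an integral, a full cycle raises $u^d$ by at least $4^{-d}$. As soon as $u\ge k$, set all remaining payoffs to zero. This happens within $1+(k+1)\lceil(4k)^d\rceil\le(4k)^{d+1}\le n$ rounds.

The regret is the final value of $u$, which lies in $[k,k+1/4]$. Therefore $V_n=1/4+(u-1/2)/(4k)\le1/2$. The second quantity in (1) is zero. The third is at most $V_n$ because $p_2\le p_1$. ∎

## 4. Upper bounds through level crossings

Let $\Phi_t=\sum_i(S_{i,t})_+^d$. We split the growth of this potential according to the levels that the scores cross. For $z\in\mathbb R$, define
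$$\ell_{i,t}(z)=(S_{i,t-1}+r_{i,t}-z)_+-(S_{i,t-1}-z)_+-r_{i,t}\,\mathbf 1\{S_{i,t-1}>z\}.$$
This equals $|S_{i,t-1}+r_{i,t}-z|$ when $z$ is strictly between $S_{i,t-1}$ and $S_{i,t-1}+r_{i,t}$, and it vanishes outside the closed interval with these endpoints. Moreover,
$$0\le\ell_{i,t}(z)\le|r_{i,t}|,\qquad \int_{\mathbb R}\ell_{i,t}(z)\,\mathrm dz=r_{i,t}^2/2 .$$
The sum of $\ell_{i,t}(z)$ over $t$ is a discrete local time. The next lemma is a discrete form of the Itô–Tanaka formulas (see Revuz and Yor, 1999, Chapter VI).

**Lemma 1.** *For both forecasters, all inputs, and all $i$, $t$, $m$ and $z\in\mathbb R$,*
$$\Phi_t-\Phi_{t-1}=d(d-1)\sum_j\int_0^\infty v^{d-2}\,\ell_{j,t}(v)\,\mathrm dv, \tag{2}$$
$$\sum_{t=1}^m\ell_{i,t}(z)\le (S_{i,m})_+-\sum_{t=1}^m r_{i,t}\,\mathbf 1\{S_{i,t-1}>z\}. \tag{3}$$
*Moreover, $S_{i,t-1}<0$ implies $p_{i,t}=0$.*

*Proof.* We have
$$s_+^d=d(d-1)\int_0^\infty v^{d-2}(s-v)_+\,\mathrm dv,\qquad s_+^{d-1}=(d-1)\int_0^\infty v^{d-2}\,\mathbf 1\{s>v\}\,\mathrm dv.$$
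So the right-hand side of (2) equals $\Phi_t-\Phi_{t-1}-d\sum_j(S_{j,t-1})_+^{d-1}r_{j,t}$. The last sum is zero by the definition of $p_t$.

For (3), use $S_{i,t-1}+r_{i,t}\le S_{i,t}$, telescope, and note that $(s-z)_+-(-z)_+\le s_+$.

Finally, the first nonzero vector $r_t$ has coordinates summing to zero, so it creates a positive score. By (2), $\Phi_t$ never decreases. The default uniform weights are thus used only while all scores are zero. ∎

We now turn to the bandit estimates. Let $D_t=\max_i y_{i,t}-\min_i y_{i,t}$. When $\gamma>0$, let
$$G=N/\gamma,\qquad \sigma=\sqrt{nG}.$$
On the event $I_t=j$,
$$r_{i,t}=b_{i,t}-\langle p_t,b_t\rangle+(x_{j,t}-b_{j,t})\,\frac{\mathbf 1\{i=j\}-p_{j,t}}{q_{j,t}}. \tag{4}$$

**Lemma 2.** *For every $\gamma\in[0,1]$,*
$$|r_{i,t}|\le(1-p_{i,t})D_t,\qquad \mathbb E_tD_t\le N,\qquad \mathbb E_t|r_{i,t}|\le3.$$
*If $0<\gamma\le1/2$, then also $D_t\le G$ and $\mathbb E_t r_{i,t}^2\le\min\{3G,\ 11/p_{i,t}\}$.*

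*Proof.* The first bound follows from $r_{i,t}=\sum_{j\ne i}p_{j,t}(y_{i,t}-y_{j,t})$.

If $I_t=j$, then $y_{j,t}\in[1-1/q_{j,t},\,1/q_{j,t}]$ and the other coordinates lie in $[0,1]$. Hence $D_t\le1/q_{I_t,t}$, which gives both bounds on $D_t$.

By (4), $\mathbb E_t|r_{i,t}|\le1+\sum_j|\mathbf 1\{i=j\}-p_{j,t}|\le3$. Together with $|r_{i,t}|\le G$, this gives $\mathbb E_tr_{i,t}^2\le3G$.

If $\gamma\le1/2$, then $q_{j,t}\ge p_{j,t}/2$, so (4) gives $|r_{i,t}|\le3$ when $I_t\ne i$. When $I_t=i$ we have $|r_{i,t}|\le1/q_{i,t}$. Thus $\mathbb E_tr_{i,t}^2\le9+1/q_{i,t}\le11/p_{i,t}$. ∎

Crossings of high levels can be paid for by the weight of the action, as with exponential weights. Crossings of low levels cannot, and we bound them by the local time.

**Lemma 3.** *Let $0<\gamma\le1/2$. Suppose that $\Lambda>0$ satisfies $\mathbb E\sum_{t\le n}\ell_{i,t}(z)\le\Lambda$ for all $i$ and all $z\ge0$. Then, for both forecasters, $A=\mathbb E\,\Phi_n^{1/d}$ satisfies*
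$$R_n\le A+\gamma n,\qquad A\le N^{1/d}\left(2(dG)^{1-1/d}\Lambda^{1/d}+15\gamma n\right).$$

*Proof.* By unbiasedness,
$$\mathbb E\sum_t\bigl(x_{k,t}-\langle p_t,x_t\rangle\bigr)=\mathbb E\sum_tr_{k,t}\le\mathbb ES_{k,n}\le A.$$
Replacing $p_t$ by $q_t$ costs at most $\gamma$ per round. This proves the first claim.

Define $a>0$ by $a^d=N(dG)^{d-1}\Lambda$, and let $\Psi_t=(\Phi_t+a^d)^{1/d}$. By concavity and (2),
$$\Psi_t-\Psi_{t-1}\le\frac{d-1}{\Psi_{t-1}^{d-1}}\sum_i\int_0^\infty z^{d-2}\,\ell_{i,t}(z)\,\mathrm dz .$$
Since $\Psi_{t-1}\ge a$, the levels $z\le dG$ contribute at most $a^{1-d}N(dG)^{d-1}\Lambda=a$ to $\mathbb E\Psi_n-\Psi_0$.

Now let $z>dG$ and $s=S_{i,t-1}$. As $|r_{i,t}|\le G$, the term $\ell_{i,t}(z)$ vanishes unless $z\le s+G$. In that case $s>(d-1)G$, and so $z^{d-2}\le e\,s^{d-2}$. By Lemma 2, the conditional expected contribution of these levels, for action $i$ in round $t$, is at most
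$$\frac{(d-1)\,e\,s^{d-2}}{\Psi_{t-1}^{d-1}}\cdot\frac{11}{2p_{i,t}}
=\frac{11e}{2}\cdot\frac{d-1}{s}\cdot\frac{\sum_j(S_{j,t-1})_+^{d-1}}{\Psi_{t-1}^{d-1}}\le\frac{15N^{1/d}}{G},$$
where the last step uses Hölder's inequality. Summing over $i$ and $t$ gives $A\le\mathbb E\Psi_n\le2a+15N^{1/d}\gamma n$. ∎

### 4.1. Adaptive opponents

**Theorem 1.** *Let $\gamma=\min\{1/2,(dN/n)^\theta\}$. For every baseline and every adaptive opponent, both $\mathtt{poly}(d)$ and $\mathtt{poly}^+(d)$ satisfy*
$$R_n\le20\,N^{1/d}\,(dN)^\theta\,n^{d/(2d-1)} .$$

*Proof.* If $(dN/n)^\theta>1/2$, the bound exceeds $n$ and is trivial. Otherwise apply Lemma 3 with $\Lambda=3n$, which Lemma 2 allows. Our choice of $\gamma$ makes $(dG)^{1-1/d}n^{1/d}=\gamma n$. Hence $R_n\le(2\sqrt3+16)N^{1/d}\gamma n$. ∎

### 4.2. Independent payoffs

On i.i.d. payoffs, the unclipped score of a suboptimal action stays positive only while the noise and the forecaster's own regret offset its gap. This reduces the local time from order $n$ to order $\sigma$.

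**Theorem 2.** *Let $\gamma=\frac12n^{-(2d-1)/(4d-1)}$. For every baseline and all i.i.d. payoffs, $\mathtt{poly}(d)$ satisfies*
$$R_n\le C\,n^{2d/(4d-1)},$$
*where $C$ depends only on $N$ and $d$.*

*Proof.* Let $\Delta_i$ be the gap between the largest mean payoff and that of action $i$, and let $g_t=\sum_ip_{i,t}\Delta_i\ge0$. Then $\mathbb E_tr_{i,t}=g_t-\Delta_i$, so
$$S_{i,t}=M_{i,t}+\sum_{s\le t}g_s-\Delta_it$$
for a martingale $M_i$ started at zero. Applying this to an optimal action gives $\mathbb E\sum_{t\le n}g_t\le A$. Doob's $L^2$ inequality and Lemma 2 give $\mathbb E\max_t|M_{i,t}|\le2\sqrt3\,\sigma\le4\sigma$.

Let $T_i$ be the last $t\le n$ with $S_{i,t}>0$, or $0$ if there is none. Then
$$\Delta_iT_i\le\max_t|M_{i,t}|+\sum_{t\le n}g_t .$$
For $z\ge0$, at most $T_i$ rounds have $S_{i,t-1}>z$. Since $\mathbb E_tr_{i,t}\ge-\Delta_i$, inequality (3) yields
$$\mathbb E\sum_{t\le n}\ell_{i,t}(z)\le A+\Delta_i\,\mathbb ET_i\le2A+4\sigma .$$

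Lemma 3 now gives $A\le C_1\bigl(G^{1-1/d}\max\{A,\sigma\}^{1/d}+\gamma n\bigr)$. Treating the cases $A\le\sigma$ and $A>\sigma$ separately,
$$A\le C_2\left(G^{1-1/d}\sigma^{1/d}+G+\gamma n\right).$$
Here $C_1$ and $C_2$ depend only on $N$ and $d$. With our choice of $\gamma$, each term is at most of order $n^{2d/(4d-1)}$. ∎

## 5. Lower bounds

Both lower bounds use the direct cost of exploration. If action 1 always pays $1$ and the others always pay $0$, then
$$R_n\ge\gamma n/2. \tag{5}$$
These constant payoffs are a special case of i.i.d. payoffs.

### 5.1. Adaptive opponents

The opponent fixes a target distribution that gives a small weight $\pi$ to action 2, and penalizes every deviation from it. To stay near the target, the forecaster must keep the score of action 2 in a narrow window. We choose $\pi$ so that a single observation of that action can throw its score far outside the window.

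**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge10^8N$ and $d\ge2$. For every $\gamma\in[0,1]$ and every baseline, some adaptive opponent forces $\mathtt{poly}(d)$ to have*
$$R_n\ge\frac{c}{\sqrt N}\,\min\{d,n\}^\theta\,n^{d/(2d-1)} .$$

*Proof.* Set
$$\pi=\left(\frac{\min\{d,n\}}{256000\,Nn}\right)^{\theta}.$$
Since $1/3\le\theta<1/2$, we have $\pi\le1/80$ and $\pi n\ge\sqrt{n/(128000N)}>27$. It suffices to force $R_n\ge\pi n/32000$. By (5), we may assume that $\gamma\le\pi$.

Let $u=(1-\pi,\pi,0,\dots,0)$ and $v_t=\frac12\|p_t-u\|_1$. The opponent can compute $p_t$ from the past. It draws Bernoulli payoffs, with mean $3/4$ if $p_{i,t}\le u_i$ and mean $1/4$ otherwise. Comparing the forecaster with the mixture $u$ gives
$$R_n\ge\frac12\,\mathbb E\sum_tv_t-\frac{\gamma n}{2}.$$
We show that $\mathbb E\sum_tv_t>\pi n/8000$. The regrets against this opponent and against the one in (5) then sum to at least $\pi n/16000$, which proves the theorem.

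Suppose instead that $\mathbb E\sum_tv_t\le\pi n/8000$. Since $1-p_{1,t}\le\pi+v_t$, Lemma 2 gives $\mathbb E|S_{1,t}|\le2N\pi n$ for all $t\le n$. Call round $t$ *good* if
$$v_t\le\pi/2\quad\text{and}\quad S_{1,t-1}\le8000N\pi n .$$
By Markov's inequality, the expected number of rounds that are not good is at most $n/4000+n/4000=n/2000$.

Let $\lambda=\pi^{1/(d-1)}$ and $Z_t=S_{2,t}-\lambda S_{1,t}$. In a good round, $p_{1,t}\ge3/4$ and $p_{2,t}\in[\pi/2,3\pi/2]$. Both scores are therefore positive, and
$$\left(S_{2,t-1}/S_{1,t-1}\right)^{d-1}=p_{2,t}/p_{1,t}\in[\pi/2,\,2\pi].$$
Using $|2^{x}-1|\le|x|$ for $|x|\le1$, we get
$$|Z_{t-1}|\le\frac{\lambda S_{1,t-1}}{d-1}\le\frac{16000\,N\lambda\pi n}{d}\le\frac1{16\pi}.$$
The last step follows from $\lambda\pi^2=\pi^{1/\theta}$ and the definition of $\pi$.

In a good round we also have $q_{2,t}\in[\pi/4,2\pi]$. By (4), on the event $I_t=2$ the two possible values of $Z_t$ differ by at least $(1-p_{2,t})/q_{2,t}\ge3/(8\pi)$. Hence $|Z_t|\ge3/(16\pi)$ with conditional probability at least $q_{2,t}/4\ge\pi/16$.

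Consider $h(z)=\min\{1,(8\pi|z|-1/2)_+\}$. In a good round, $h(Z_{t-1})=0$ and $\mathbb E_th(Z_t)\ge\pi/16$. In any round, $\mathbb E_t|Z_t-Z_{t-1}|\le6$ by Lemma 2, so $\mathbb E_th(Z_t)-h(Z_{t-1})\ge-48\pi$. Summing over the rounds,
$$1\ge\mathbb Eh(Z_n)\ge\pi n\left(\frac{1999}{2000}\cdot\frac1{16}-\frac{48}{2000}\right)\ge\frac{\pi n}{27}.$$
This contradicts $\pi n>27$. ∎

The exponent of $n$ tends to $1/2$ as $d$ grows, but the factor $d^\theta$ keeps the regret above order $\sqrt n$.

**Corollary 1.** *Fix $N$. The worst-case pseudo-regret of $\mathtt{poly}(d)$ against adaptive opponents, minimized over $d\ge2$, $\gamma\in[0,1]$ and all baselines, is of order $\sqrt{n\ln n}$.*

*Proof.* For the upper bound, take $d=\ln n$ in Theorem 1.

For the lower bound, Theorem 3 gives linear regret when $d>n$. When $d\le n$, the square of $d^\theta n^{d/(2d-1)}$ is $dn\,(n/d)^{1/(2d-1)}$. This is at least $n\ln n$ if $d\ge\ln n$. Otherwise $n/d\ge\sqrt n$, and the inequality $e^x\ge x$ shows that it is at least $(n\ln n)/4$. ∎

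### 5.2. Independent payoffs

An i.i.d. opponent cannot steer the scores, but the estimation noise has a similar effect. Consider independent Bernoulli payoffs, with mean $1/2$ for action 1 and mean $1/2-\Delta$ for every other action. With $\delta=1/5000$, we take
$$\Delta=\frac{\delta}{\sqrt{\gamma n}}\ \ \text{for }\mathtt{poly}(d),\qquad \Delta=\delta\ \ \text{for }\mathtt{poly}^+(d). \tag{6}$$
The first gap is too small for the exploration rounds alone to detect reliably. The next lemma shows that the suboptimal actions then keep a substantial weight.

**Lemma 4.** *Let $1/n\le\gamma\le1/2$. For either forecaster, with its payoffs (6) and any baseline,*
$$\varepsilon:=\gamma+\frac1n\,\mathbb E\sum_{t=1}^n(1-p_{1,t})\ \ge\ c\,(\Delta^2n)^{-\theta},$$
*where $c>0$ depends only on $N$.*

We prove the lemma in the Appendix.

**Theorem 4.** *There is $c>0$, depending only on $N$, such that the following holds for all $d\ge2$, all $\gamma\in[1/n,1]$ and all baselines.*

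*(a) On some i.i.d. payoffs in $\{0,1\}$, $\mathtt{poly}(d)$ has $R_n\ge c\,n^{2d/(4d-1)}$.*

*(b) On some i.i.d. payoffs in $\{0,1\}$, $\mathtt{poly}^+(d)$ has $R_n\ge c\,n^{d/(2d-1)}$.*

*Proof.* By (5), we may assume that $\gamma\le1/2$. On the payoffs (6),
$$R_n=\Delta\,\mathbb E\sum_t(1-q_{1,t})\ge\Delta n\varepsilon/2 .$$
For $\mathtt{poly}^+(d)$, Lemma 4 bounds this below by a constant times $n^{1-\theta}$, which proves (b).

For $\mathtt{poly}(d)$ we have $\Delta^2n=\delta^2/\gamma$. The lemma gives a constant times
$$\sqrt{n/\gamma}\ \gamma^{\theta}=\sqrt n\ \gamma^{-1/(4d-2)} .$$
This is at least $n^{2d/(4d-1)}$ when $\gamma\le n^{-(2d-1)/(4d-1)}$. For larger $\gamma$, use (5). ∎

**Remark 1.** Averaging over the payoffs shows that each bound of Theorem 4 also holds on some fixed payoff sequence. For a fixed degree and $\gamma\ge1/n$, the rate $\sqrt n$ is therefore out of reach against oblivious opponents too.

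## 6. Discussion and open problems

For the classical polynomial forecasters, the second-order bounds fail, and the standard bandit scheme does not reach the optimal rate. Both failures arise at scores close to zero, where the curvature of the potential is large compared with the weight of the action. Choosing the baseline, which is the bandit counterpart of translating the payoffs, changes none of the exponents. Clipping does change one: it raises the worst-case i.i.d. rate of regret matching from $n^{4/7}$ to $n^{2/3}$.

Three questions remain.

- What is the exponent of $\mathtt{poly}(d)$ against oblivious opponents? Our results place it between $2d/(4d-1)$ and $d/(2d-1)$.
- Our lower bounds treat uniform exploration at a constant rate, and Theorem 4 needs $\gamma\ge1/n$. What can be gained from other exploration rules, or from deliberately biased estimates?
- Our upper and lower bounds do not match in $N$. What is the right dependence on the number of actions?

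## Appendix. Proof of Lemma 4

Since $\Delta^2n\ge\delta^2$ and $\theta<1/2$, the lemma is immediate if $\varepsilon>\delta^2/(900N)$. We therefore assume that $\varepsilon\le\delta^2/(900N)$.

Write $\bar p_t=1-p_{1,t}$. Then
$$\mathbb E_tr_{1,t}=\Delta\bar p_t\ge0,\qquad \mathbb E_tr_{2,t}=-\Delta p_{1,t}\in[-\Delta,0].$$
Let $M_{i,t}=\sum_{s\le t}(r_{i,s}-\mathbb E_sr_{i,s})$. From (6) and $\gamma\ge1/n$,
$$\sigma\le\sqrt N\,\Delta n/\delta,\qquad G^2\le N\sigma^2, \tag{7}$$
with equality in the first relation for $\mathtt{poly}(d)$.

Choose $m$ with $\lfloor n/2\rfloor\le m<n$ and $\mathbb E\bar p_{m+1}\le2\varepsilon$. Note that $m\ge n/3$. On the event
$$F=\{S_{1,m}<0\}\cup\{S_{2,m}>S_{1,m}\}$$
we have $\bar p_{m+1}\ge1/2$. Hence $\mathbb P(F)\le4\varepsilon$.

**Step 1: the score of action 1 is small.** We claim that
$$\mathbb E(S_{1,m})_+\le U:=3N\varepsilon\Delta n/\delta. \tag{8}$$
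For $\mathtt{poly}^+(d)$, Lemma 2 gives $\mathbb ES_{1,m}\le\mathbb E\sum_t|r_{1,t}|\le N\varepsilon n\le U$.

For $\mathtt{poly}(d)$, we have $\mathbb ES_{1,m}\le\varepsilon\Delta n$. The drift is nonnegative, so the negative part of $S_{1,m}$ is at most $|M_{1,m}|\mathbf 1_F$. Lemma 2 gives $\mathbb E_tr_{1,t}^2\le NG\bar p_t$, and thus $\mathbb EM_{1,m}^2\le N\varepsilon\sigma^2$. By the Cauchy–Schwarz inequality, the negative part has expectation at most $2\sqrt N\varepsilon\sigma$. Now (8) follows from (7).

**Step 2: the score of action 2 has small local time.** The drift of $r_{2,t}$ is nonpositive. Hence $(S_{2,m})_+\le2\max_{t\le m}|M_{2,t}|$ for both forecasters. For the clipped one, this uses $S_{2,m}=\max_{0\le s\le m}\sum_{s<t\le m}r_{2,t}$.

By Doob's inequality and Lemma 2, $(S_{2,m})_+$ has $L^2$ norm at most $4\sqrt3\,\sigma\le7\sigma$. Outside $F$ it is at most $(S_{1,m})_+$. Using (7), (8) and our assumption on $\varepsilon$,
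$$\mathbb E(S_{2,m})_+\le U+14\sqrt\varepsilon\,\sigma\le\Delta n/2. \tag{9}$$
Inequality (3) then gives
$$\mathbb E\sum_{t\le m}\ell_{2,t}(z)\le\tfrac32\Delta n\qquad\text{for all }z\in\mathbb R. \tag{10}$$

**Step 3: the score of action 2 is often nonnegative.** Let $T$ be the number of rounds $t\le m$ with $S_{2,t-1}\ge0$. We claim that $\mathbb ET\ge n/6$. For $\mathtt{poly}^+(d)$ we have $T=m$, so consider $\mathtt{poly}(d)$ and suppose that $\mathbb ET<m/2$. Write $M=M_{2,m}$.

If $S_{2,t-1}<0$, then $p_{2,t}=0$ by Lemma 1, and $q_{2,t}=1/G$. By (4), the variance of $r_{2,t}$ given the past and $I_t=2$ is then at least $3G^2/16$. Its variance given the past alone is therefore at least $3G/16$. The expected number of such rounds exceeds $m/2\ge n/6$, so
$$\mathbb EM^2\ge\sigma^2/32 .$$

The increments $\xi_t=M_{2,t}-M_{2,t-1}$ satisfy $|\xi_t|\le2G$ and $\mathbb E_t\xi_t^2\le3G$. Expanding the fourth power,
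$$\mathbb EM_{2,t}^4-\mathbb EM_{2,t-1}^4\le\mathbb E\left[8M_{2,t-1}^2\xi_t^2+3\xi_t^4\right]\le72\sigma^2G+36G^3 .$$
Summing and using (7) gives $\mathbb EM^4\le(72+36N)\sigma^4\le72N\sigma^4$. By Hölder's inequality,
$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge\frac{\sigma}{1536\sqrt N}.$$

On the other hand, $M$ has mean zero and $M\le S_{2,m}+\Delta n$. By (9) and the equality case of (7),
$$\mathbb E|M|=2\,\mathbb EM_+\le3\Delta n=3\delta\sigma/\sqrt N .$$
As $3\delta<1/1536$, this is a contradiction. Hence $\mathbb ET\ge m/2\ge n/6$.

**Step 4: a small nonnegative score produces local time.** Let $\pi=24\varepsilon$, which is less than $1/4$. Call a round $t\le m$ *critical* if
$$S_{2,t-1}\ge0,\qquad \bar p_t\le\pi,\qquad S_{1,t-1}\le24U .$$
By Markov's inequality, the second condition fails in at most $n/24$ rounds in expectation. The score of action 1 is a submartingale for both forecasters. By (8) and Doob's maximal inequality, the third condition holds for all $t\le m$ with probability at least $23/24$. Together with Step 3, this shows that the expected number of critical rounds is at least $n/12$.

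In a critical round, $p_{1,t}>3/4$, so $S_{1,t-1}>0$ and $(S_{2,t-1}/S_{1,t-1})^{d-1}=p_{2,t}/p_{1,t}\le2\pi$. Thus
$$0\le S_{2,t-1}\le w:=24U(2\pi)^{1/(d-1)},\qquad q_{2,t}\le\pi+\gamma\le2\pi .$$
By (4), on the event $I_t=2$ the two possible values of $r_{2,t}$ differ by at least $1/(2q_{2,t})$. With conditional probability at least $q_{2,t}/4$, we therefore have
$$|r_{2,t}|\ge\frac1{4q_{2,t}}\ge\frac1{8\pi}.$$

Let $W=\max\{w,1/(8\pi)\}$. The interval $[-W,2W]$ contains every level within distance $W$ of $S_{2,t-1}$. On the event just described,
$$\int_{-W}^{2W}\ell_{2,t}(z)\,\mathrm dz\ge\tfrac12|r_{2,t}|\min\{|r_{2,t}|,W\}\ge\frac1{64\,\pi\,q_{2,t}}.$$
In a critical round, this integral thus has conditional expectation at least $1/(256\pi)$. Summing over the rounds and comparing with (10),
$$\frac{n}{12}\cdot\frac1{256\pi}\le3W\cdot\frac32\Delta n,\qquad\text{that is,}\qquad \pi W\Delta\ge\frac1{13824}.$$

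If $W=1/(8\pi)$, this gives $\Delta\ge1/1728$, contrary to $\Delta\le\delta$. Hence $W=w$. Substituting the values of $\pi$, $w$ and $U$, and using $48^{1/(d-1)}\le48$, we obtain
$$\varepsilon^{2+1/(d-1)}\,\Delta^2n\ge c'/N$$
for an absolute constant $c'\in(0,1)$. Since $2+1/(d-1)=1/\theta$ and $\theta<1/2$, it follows that $\varepsilon\ge\sqrt{c'/N}\,(\Delta^2n)^{-\theta}$. ∎

## References

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51:239–261, 2003.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

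N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. arXiv:math/0602629, 2006. Journal version in *Machine Learning*, 66:321–352, 2007.

Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *Conference on Learning Theory*, 2014.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

S. Hart and A. Mas-Colell. A general class of adaptive strategies. *Journal of Economic Theory*, 98:26–54, 2001a.

S. Hart and A. Mas-Colell. A reinforcement procedure leading to correlated equilibrium. In *Economics Essays*, pages 181–200. Springer, 2001b.

M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *Advances in Neural Information Processing Systems*, 2009.

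A. Mortazavi, J. Lin, and N. A. Mehta. On the price of exact truthfulness in incentive-compatible online learning with bandit feedback: A regret lower bound for WSU-UX. arXiv:2404.05155, 2024.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, 1999.

M. Schmid, N. Burch, M. Lanctot, M. Moravčík, R. Kadlec, and M. Bowling. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. In *AAAI Conference on Artificial Intelligence*, 2019.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.
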